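# Solving random linear inequalities in a least squares sense with a nearly linear number of active set changes

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the number of active set changes needed to find the smallest Euclidean correction of a system $Ax\ge b$ of $m$ inequalities in $n\le m$ unknowns. When the entries of $A$ and $b$ are independent standard normal variables, we show that a pivoting algorithm finds an exact solution in $O\big(m\log\frac{4m}{|m-2n|+1}\big)$ expected pivots. This is linear at every fixed ratio $n/m\ne1/2$, and it is always $O(m\log m)$. The same bound holds for linear programs with such constraints. The classical average-case bounds for complete pivoting methods are quadratic when $n$ is proportional to $m$. We also treat arbitrary data of full column rank in which only the directions of the inequalities are random. Here a curved path reaches a solution after $O(m(1+\Lambda))$ expected changes, where $\Lambda$ is an average logarithmic condition number. Finally, an example shows that the hybrid algorithm of Dax need not terminate in exact arithmetic.

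**Keywords** Linear inequalities · Least deviation problem · Active set methods · Finite termination · Expected number of pivots · Sign-invariant model

## 1 Introduction

Let $A$ be a real $m\times n$ matrix with rows $a_i^T$, where $1\le n\le m$, and let $b\in\mathbb R^m$. The Euclidean least deviation problem is

$$\text{minimize}\quad F(x)=\|(b-Ax)_+\|^2. \tag{1.1}$$

Its solutions are the points that satisfy

$$A^T(b-Ax)_+=0. \tag{1.2}$$

At a solution, $y=(b-Ax)_+$ is the smallest vector for which $Ax\ge b-y$ is solvable. If $y=0$ we have a feasible point, and otherwise $y$ is a Farkas certificate. Thus (1.1) contains Phase I of linear programming.

Han [13] solved (1.1) by a finite Newton method, which was developed further in [5, 19]. Dax [8] alternated Newton steps with cheap "fixed matrix" iterations; see also [14]. He argued that this hybrid algorithm is finite as well. On random problems with $0.1m\le n\le0.8m$ it needed at most three iterations, each costing about as much as a least squares factorization.

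These experiments raise a basic question. Can an active set method solve a random system of inequalities exactly, at the cost of a few factorizations? Adding or deleting one row takes $O(mn)$ operations. So, when $n$ is proportional to $m$, we are asking for a linear number of active set changes.

In the worst case such methods can take exponentially many steps, as was shown recently for the Lawson–Hanson algorithm [9]. The average-case theory mostly concerns the simplex method, and much of it uses the *sign-invariant model*, where a fair coin decides the direction of each inequality. In this model Adler [1] and Haimovich [11] proved a linear bound for a parametric phase whose starting solution is supplied. For complete algorithms, Adler and Megiddo [3], Todd [24], and Adler, Karp and Shamir [2] proved bounds that are quadratic in the smaller dimension. A quadratic lower bound for the method of [3] is given in that paper. The rotation-invariant and smoothed bounds [4, 21] are also at least quadratic. We know of no earlier subquadratic bound for a complete pivoting method in these models when $n$ is proportional to $m$.

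We prove two such bounds on active set changes. Throughout, arithmetic is exact, $C$ denotes absolute constants, and a *Gaussian* array has independent standard normal entries.

The first bound is for Gaussian $(A,b)$. An algorithm that uses only ratio tests and single row or column updates solves (1.1) in at most

$$Cm\log\frac{4m}{|m-2n|+1} \tag{1.3}$$

expected pivots (Theorem 2). At every fixed ratio $n/m\neq1/2$ the expected work is therefore that of a bounded number of factorizations. At the feasibility threshold $m=2n$ only a logarithm is lost. The bound extends to linear programs (Corollary 3). The algorithm pivots on least squares problems, so it is not a simplex method.

The second bound holds in the sign-invariant model, for every $b$ and every $A$ of rank $n$. A randomized path leads to a solution with at most $m(2+\Lambda/\pi)$ expected changes of the active set (Theorem 4). The number $\Lambda$ is an average logarithmic condition number of row submatrices. For the uniformly distributed test problems of [8] the bound is $O(m\log m)$. Part of this path is curved, and there the ratio test is replaced by root finding.

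Both proofs start from the analogy between (1.1) and ordinary least squares that is stressed in [8]. With random directions the analogy becomes an identity: a regularized least deviation solution has the same distribution as the regularized least squares solution on a random half of the rows. Active set changes then become crossings of a curve by random hyperplanes, and it remains to bound the length of the curve.

Section 2 shows that the hybrid algorithm can fail to terminate. Section 3 describes the pivoting algorithm, and Sections 4 and 5 count its pivots. Section 6 treats linear programs, and Section 7 treats arbitrary data.

## 2 The hybrid algorithm need not terminate

Write $r=b-Ax$ and $y=r_+$, and let $P$ be the orthogonal projector onto Range$(A)$. A fixed matrix iteration replaces $r$ by $r-Py$. A hybrid iteration [8] consists of $\mu\ge1$ such iterations and one Newton step. As in [13], the Newton direction is the minimum norm least squares correction for the rows with $r_i\ge0$.

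The step length $\theta$ may be chosen by any of the three rules described in [8]: exact minimization, the first breakpoint, or the first of $1,\frac12,\frac14,\dots$ that decreases $F$.

**Theorem 1** *Let $k=4\mu$. The system*

$$x_1\ge1,\qquad -10x_1+x_2\ge0,\qquad (k+10)x_1-x_2\ge-2$$

*is strictly feasible. Started at $x=0$ with any of the three step length rules, the hybrid algorithm never reaches a feasible point.*

*Proof* The point $(2,21)$ is strictly feasible. The vector $w=(k,-1,-1)^T$ spans Null$(A^T)$. Hence $r_3=kr_1-r_2-(k+2)$, and a fixed matrix iteration gives

$$r\leftarrow r-y+\frac{w^Ty}{k^2+2}\,w. \tag{2.1}$$

Since $F(0)=1$, we always have $F\le1$. Say that a point has *type* $q\in[0,1]$ if $r_1>0$ and $r_2=-qr_1$. Such a point has $r_1\le1$, and so $r_3<0$. By (2.1), one iteration changes $q$ to $(1+2/k^2)q+1/k$. Thus $\mu$ iterations take any type $q\le5/9$ to a positive type that is at most $e^{1/8}(5/9+1/4)<1$. The starting point has type $0$.

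At a point of type $q\in(0,1)$ the Newton direction is $(r_1,0)^T$. Along it $r_3$ decreases, and the first two residuals are $r_1(1-\theta,\;10\theta-q)$. A step that decreases $F$ has $10\theta-q<1$, so $\theta<1/5$. Since $F$ decreases on $[0,q/10]$, all three rules give $\theta\ge q/20$.

If $10\theta\le q$, the new point has type at most $(1/2)/(9/10)=5/9$. Otherwise exactly the first two rows are violated, and $w^Ty>0$. Then (2.1) produces type $1/k$, just as it does from type $0$. In both cases the next Newton step again starts from a type in $(0,1)$. The first inequality therefore stays violated forever. ∎

With a positive tolerance the algorithm does stop. To obtain an exact solution we turn to a different method.

## 3 A pivoting algorithm

For $t>0$ consider the problem

$$\text{minimize}\quad \tfrac12F(x)+t\|x\|_1. \tag{3.1}$$

Put $v=A^Ty$. A point $x$ solves (3.1) exactly when $|v_j|\le t$ for all $j$, and $v_j=t\,\mathrm{sign}(x_j)$ whenever $x_j\ne0$. We follow the solution from large $t$, where it is zero, down to $t=0$.

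This homotopy is not new. Osborne, Presnell and Turlach [17] introduced it for equations, and Rosset and Zhu [20] extended it to piecewise quadratic losses. For equations it has exponentially many pieces in the worst case [16], and a polynomial smoothed bound is known [15]. Our contribution is the estimate (1.3).

A *basis* is a triple $(S,J,s)$. Here $S$ is a set of rows, $J$ is a set of columns, $s\in\{\pm1\}^J$, and $B=A_{SJ}$ has full column rank. A basis defines the affine functions

$$x_J(t)=(B^TB)^{-1}(B^Tb_S-ts),\qquad r(t)=b-Ax(t),\qquad v(t)=A_S^Tr_S(t),$$

where $x_j(t)=0$ for $j\notin J$. It is *valid* at $t$ if

$$r_i\ge0\ \ (i\in S),\qquad r_i\le0\ \ (i\notin S),\qquad s_jx_j\ge0\ \ (j\in J),\qquad |v_j|\le t\ \ (j\notin J). \tag{3.2}$$

In that case $x(t)$ solves (3.1). The algorithm starts with $S=\{i\mid b_i>0\}$, $J=\emptyset$, $t=\infty$, and repeats the following steps.

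**Step 1:** (Ratio test.) Decrease $t$ to the smallest nonnegative value at which (3.2) holds.

**Step 2:** If $t=0$, stop and return $x(0)$.

**Step 3:** (Pivot.) Take the index whose condition in (3.2) fails just below $t$. Add it to its set, $S$ or $J$, if it is absent, and delete it if it is present. An entering column gets $s_j=\mathrm{sign}(v_j)$.

A pivot changes one row or one column of $B$. So an iteration, including the update of $(B^TB)^{-1}$, takes $O(mn)$ operations.

At a solution of (3.1), call row $i$ *critical* if $r_i=0$. Call column $j$ *critical* if $x_j=0$ and $|v_j|=t$. A *critical pair* is a value $t>0$ together with an index that is critical there.

**Lemma 1** *Let $(A,b)$ be Gaussian. With probability one, (3.1) has a unique solution for every $t>0$, the algorithm terminates at a solution of (1.1), and the number of pivots is at most the number of critical pairs.*

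*Proof* All solutions of (3.1) share the same $y$, by strict convexity of the squared norm. Put $S_0=\{i\mid y_i>0\}$ and $J_1=\{j\mid |v_j|=t\}$. The sign vector $v_{J_1}/t$ is a combination of the rows of $A_{S_0J_1}$.

With probability one, every submatrix of $A$ has full rank, and no submatrix with fewer rows than columns has a sign vector in its row space. Hence $A_{S_0J_1}$ has full column rank, and $x$ is unique. Let $J_0$ be the support of $x$. The bases that are valid at $t$ are those obtained from $(S_0,J_0,\mathrm{sign}\,x_{J_0})$ by adding critical indices.

Now fix a basis $(S_0,J_0,s)$, and condition on $A_{S_0J_0}$ and $b_{S_0}$. The equations $r_i(t)=0$ for $i\notin S_0$, and $v_j(t)=\pm t$ for $j\notin J_0$, are affine in $t$. Equations for different indices involve disjoint sets of random entries, and each has probability zero of holding at a given $t>0$. So with probability one they have finitely many roots, and no two indices share a root. There are finitely many bases. Consequently there are finitely many critical pairs, and their values of $t$ are distinct.

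Suppose that Step 1 stops at $t>0$. Then one index is critical, and exactly two bases are valid at $t$. Some basis is valid on an interval just below $t$, and by continuity also at $t$. It is not the current basis, so it is the one produced by Step 3. Thus $t$ decreases strictly, and each pivot uses a new critical pair. At $t=0$, (3.2) gives (1.2). ∎

**Theorem 2** *Let $(A,b)$ be Gaussian and $1\le n\le m$. The expected number of pivots is at least $n/2$ and at most $Cm\log\frac{4m}{|m-2n|+1}$.*

The proof occupies the next two sections.

## 4 From inequalities to equations

Let $R$ be a convex function on $\mathbb R^n$, let $d\in\mathbb R^m$, and put $r(x)=d-Ax$. For $\sigma\in\{\pm1\}^m$ and $S\subseteq\{1,\dots,m\}$ define

$$F_\sigma(x)=\tfrac12\sum_{i=1}^m(\sigma_ir_i(x))_+^2+R(x),\qquad Q_S(x)=\tfrac12\sum_{i\in S}r_i(x)^2+R(x).$$

The next lemma is deterministic. Related sign-counting arguments appear in [1, 11, 22, 25].

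**Lemma 2** *For each $x$ there is a bijection $\sigma\mapsto S$ under which the smooth parts of $F_\sigma$ and $Q_S$ have the same gradient at $x$. In particular, $x$ minimizes $F_\sigma$ if and only if it minimizes $Q_S$. If $r_i(x)=0$, then exactly half of the sets $S$ for which $x$ minimizes $Q_S$ contain $i$.*

*Proof* Take $S=\{i\mid\sigma_i=\mathrm{sign}\,r_i(x)\}$, with $\mathrm{sign}\,0=1$. Both gradients equal $-\sum_{i\in S}r_i(x)a_i$. A row with $r_i(x)=0$ can be added to $S$ or deleted from it without changing this sum. ∎

Suppose that $d$ and $R$ depend on a parameter $t$, but not on $\sigma$. Let $Z(\sigma)$ count the triples $(t,x,i)$ for which $x$ minimizes $F_\sigma$ and $r_i(x)=0$. Let $Z_{\rm row}(S)$ count the triples for which $x$ minimizes $Q_S$, $r_i(x)=0$, and $i\in S$. Summing Lemma 2 over all triples gives

$$2^{-m}\sum_\sigma Z(\sigma)=2\cdot2^{-m}\sum_SZ_{\rm row}(S). \tag{4.1}$$

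We apply this with $d=b$ and $R=t\|x\|_1$. Changing the signs of rows does not change the distribution of $(A,b)$. So the expected number of critical pairs with a row index is the expectation of the right side of (4.1). Whether a column is critical depends only on $t$, $x$ and the gradient. Hence columns transfer in the same way, without the factor $2$.

We are left with the problem

$$\text{minimize}\quad\tfrac12\|h-Gx\|^2+t\|x\|_1, \tag{4.2}$$

where $(G,h)$ is Gaussian with $N=|S|$ rows, and $N$ has the binomial distribution $\mathrm{Bin}(m,\frac12)$.

As in Lemma 1, (4.2) almost surely has a unique solution for all $t>0$ and all $h$. In the rest of this section and in Section 5, $y(t)$ denotes its residual $h-Gx$, and $N\ge1$. This residual is the projection of $h$ onto $\{y\mid\|G^Ty\|_\infty\le t\}$. It is nonzero, continuous and piecewise affine in $t$. On a piece with support $J$ and signs $s$,

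$$y=y_0+ty_1,\qquad y_0=(I-\Pi_J)h,\qquad y_1=G_J(G_J^TG_J)^{-1}s, \tag{4.3}$$

where $\Pi_J$ projects onto the span of the columns in $J$. Note that $y_0\perp y_1$.

Let $\ell(N,n)$ be the expected length of the spherical curve $y(t)/\|y(t)\|$, $0<t<\infty$. We set $\ell=0$ if $N=0$ or $n=0$. Let $Z_{\rm col}$ be the number of critical pairs of (4.2) with a column index.

**Lemma 3** *For problem (4.2),*

$$\mathbb EZ_{\rm row}=\frac N\pi\,\ell(N,n),\qquad \mathbb EZ_{\rm col}\le n\Big(1+\frac2\pi\,\ell(N,n-1)\Big).$$

*Proof* Multiplying $(G,h)$ by an independent, uniformly distributed orthogonal matrix preserves its distribution and rotates the curve $y(t)$. A uniformly random hyperplane through the origin meets a great circle arc of angle $\varphi<\pi$ with probability $\varphi/\pi$. Summing over pieces and rows gives the first formula.

Let $g$ be the $j$th column of $G$. Let $\tilde y(t)$ be the residual of (4.2) with this column deleted, which is independent of $g$. If $j$ is critical at $t$, then $y(t)=\tilde y(t)$, and so $g^T\tilde y(t)=\pm t$.

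Put $u=\tilde y/\|\tilde y\|$ and $a=t/\|\tilde y\|$. By (4.3), $a$ is nondecreasing in $t$. Consider a compact interval on which $\tilde y$ is affine, with end values $(u,a)$ and $(u',a')$. Almost surely $g^T\tilde y-t$ has at most one root there. It has one exactly when just one of the inequalities $g^Tu>a$ and $g^Tu'>a'$ holds.

Replacing $a'$ by $a$ affects the second inequality with probability $|\Phi(a')-\Phi(a)|$, where $\Phi$ is the normal distribution function. On the great circle through $u$ and $u'$, the points $w$ with $g^Tw>a$ form an arc. If this arc is nonempty, each of its two ends is uniformly distributed. So it separates $u$ from $u'$ with probability at most $\angle(u,u')/\pi$.

The increments of $\Phi(a)$ add up to at most $1/2$. Summing over intervals, both signs and all columns gives the second bound. ∎

Lemmas 1–3 show that

$$\mathbb E[\text{number of pivots}]\le n+\frac2\pi\,\mathbb E\big[N\ell(N,n)+n\,\ell(N,n-1)\big],\qquad N\sim\mathrm{Bin}(m,\tfrac12). \tag{4.4}$$

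## 5 The length of the residual path

Put $M=N+n$ and $k=|N-n|$. Let $\nu$ be the $q$th largest singular value of $G$, where $q=\min\{N,n\}$. We use three facts about random matrices.

First, if the entries of $G$ are independent with densities at most $1/\delta$, then

$$\Pr(\nu\le u)\le2q^2u/\delta. \tag{5.1}$$

To see this, pass to a square submatrix of order $q$, which does not increase $\nu$. If $\nu\le u$, some row lies within $u\sqrt q$ of the span of the others. A unit normal to that span has an entry of size at least $q^{-1/2}$. So its inner product with the row has density at most $\sqrt q/\delta$, and a union bound gives (5.1).

The other two facts concern Gaussian $G$, and come from [12, Prop. 10.2] and [7]:

$$\mathbb E\,\nu^{-1}\le C\sqrt M/k\quad(k\ge2),\qquad\Pr(\|G\|>2\sqrt M)\le e^{-M/6}. \tag{5.2}$$

(For $q=1$ the first estimate is an elementary chi-square moment.)

**Lemma 4** *For all $N,n\ge1$ we have $\ell(N,n)\le C\log M$. If $n\le3N$, then $\ell(N,n)\le C\log\frac{2M}{k+1}$.*

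*Proof* We measure speeds with respect to $\log t$. Put $p=\|ty_1\|^2/\|y\|^2$. Since $y_0\perp y_1$, (4.3) gives

$$\frac{d\log\|y\|}{d\log t}=p,\qquad\Big\|\frac{d}{d\log t}\frac y{\|y\|}\Big\|=\sqrt{p(1-p)}\le\frac12. \tag{5.3}$$

Let $D=N-|J|$. For fixed $G$ and $t$, the map $h\mapsto y$ is Lipschitz, with Jacobian $I-\Pi_J$ almost everywhere. Gaussian integration by parts gives the known identity (see [23])

$$\mathbb E[h^Ty\mid G]=\mathbb E[D\mid G]. \tag{5.4}$$

*Small $t$.* Suppose first that $N>n$. Let $\rho$ be the distance from $h$ to Range$(G)$. It is independent of $G$ and has the chi distribution with $k$ degrees of freedom. Since $\|y_1\|\le\sqrt n/\nu$ and $\|y\|\ge\rho$, the speed is at most $t/\tau$, where $\tau=\nu\rho/\sqrt n$.

Suppose next that $N\le n$. Then $\|y\|\le\|G^Ty\|/\nu\le t\sqrt n/\nu$. By (5.4),

$$\mathbb E[D\mid G]\le t/\tau,\qquad\text{where now }\tau=\nu/\sqrt{Nn}. \tag{5.5}$$

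The speed is zero when $D=0$. So its conditional mean is again at most $t/\tau$.

In both cases we integrate $\min\{\frac12,t/\tau\}$. The expected length over $0<t\le T$ is at most

$$\mathbb E\big[1+\tfrac12\log^+(T/\tau)\big]. \tag{5.6}$$

*The first bound.* For $T=1$, (5.1) shows that (5.6) is at most $C\log M$. The residual is constant for $t\ge\|G^Th\|_\infty$. So the range $t\ge1$ contributes at most $\frac12\mathbb E\log^+\|G^Th\|\le C\log M$.

For the second bound we may assume that $M$ is large and $k\ge\sqrt M$, since otherwise the first bound implies it. We have $N\ge M/4$. Take $T=\sqrt M$.

*The range $t\ge T$.* In the notation of Lemma 3, column $j$ is in the support only if $|g^T\tilde y|>t$. Since $\|\tilde y\|\le\|h\|$, Chebyshev's inequality gives $\mathbb E|J|\le nN/t^2$. By (5.4),

$$\mathbb E\big(\|h\|^2-\|y\|^2\big)\le2\,\mathbb E\,h^T(h-y)=2\,\mathbb E|J|\le2nN/t^2.$$

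By (5.3) and the Cauchy–Schwarz inequality, the square of the length over $[t,et]$ is at most

$$\int p\;d\log t\le\min\Big\{1,\log\frac{\|h\|}{\|y(t)\|}\Big\}\le2\,\frac{\|h\|^2-\|y(t)\|^2}{\|h\|^2}.$$

Since $\mathbb E\|h\|^{-2}=1/(N-2)$, another use of Cauchy–Schwarz bounds the expected length over $[t,et]$ by $C\sqrt n/t$. Summing over $t=T,eT,e^2T,\dots$ gives at most $C$.

*The range $t\le T$ when $N>n$.* We have $\mathbb E\rho^{-1}\le C/\sqrt k$. With (5.2) this gives $\mathbb E(T/\tau)\le C(M/k)^{3/2}$. By Jensen's inequality, (5.6) is at most $C\log(2M/k)$.

*The range $t\le T$ when $N<n$.* Fix $t$ and put $a=t/\|y\|$. We claim that

$$\mathbb E\big[(n-|J|)(1-p)\,e^{-a^2/2}\big]\le\mathbb ED. \tag{5.7}$$

Fix a pair $(J,s)$ with $|J|<N$, and condition on $G_J$ and $\Pi_Jh$. These data determine $y_1$ and $x_J$, so they decide whether $x_J$ has the signs $s$. The vector $y_0$ is standard normal in a space of dimension $D$.

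If the signs are right, then $(J,s)$ is optimal exactly when the other columns satisfy $|g^Ty|\le t$. Given $y_0$, this has probability

$$W(y_0)=\Gamma(a)^{\,n-|J|},\qquad\Gamma(a)=2\Phi(a)-1.$$

We have $y_0^T\nabla a=-a(1-p)$. Integration by parts in $y_0$ therefore yields

$$0\le\mathbb E\big[\|y_0\|^2W\big]=\mathbb E\Big[\Big(D-(n-|J|)(1-p)\frac{a\Gamma'(a)}{\Gamma(a)}\Big)W\Big].$$

Since $\Gamma(a)\le a\Gamma'(0)$, the fraction is at least $e^{-a^2/2}$. Now average over the conditioned data on the event that the signs are right, and sum over $(J,s)$. Pairs with $|J|=N$ have $p=1$ and $D=0$, so they contribute nothing. This proves (5.7).

Let $\mathcal E$ be the event $\|G\|\le2\sqrt M$. We always have $|J|t^2\le\|G\|^2\|y\|^2$. Hence $a^2\le32$ if $\mathcal E$ holds and $D\le N/2$. Also $n-|J|\ge k$. From (5.7), Markov's inequality, (5.5) and (5.2),

$$\mathbb E\big[(1-p)\mathbf 1_{\mathcal E}\big]\le\frac{e^{16}\,\mathbb ED}k+\frac{2\,\mathbb ED}N\le\frac{CtM^{3/2}}{k^2}.$$

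So the contribution of $\mathcal E$ to the mean speed is at most $\min\{\frac12,\,C(tM^{3/2}/k^2)^{1/2}\}$. Its integral over $t\le T$ is at most $C\log(2M/k)$.

On the complement of $\mathcal E$ we use the conditional bound $1+\frac12\log^+(T/\tau)$ that comes from (5.5). By (5.2), its second moment is polynomial in $M$, while the event has probability at most $e^{-M/6}$. By Cauchy–Schwarz its contribution is bounded. ∎

*Proof of Theorem 2* Put $\Delta=|m-2n|$. If $\Delta\le m^{3/4}$, the upper bound follows from (4.4) and the first bound of Lemma 4.

Otherwise, Hoeffding's inequality gives $|N-m/2|\le\Delta/6$, except with probability at most $2e^{-\sqrt m/18}$. On this event $N\ge m/3\ge n/3$ and $|N-n|\ge\Delta/3$, so the second bound of Lemma 4 applies to both terms of (4.4). On the exceptional event we use the first bound.

For the lower bound, note that the number of pivots is at least the number of nonzero entries of $x(t)$, for any $t>0$. By Lemma 2, this number is distributed as $|J|$ in (4.2). As $t\to0$, $|J|$ tends in probability to $\min\{N,n\}$. For $N\le n$ this follows from (5.5). For $N>n$ it holds because the least squares solution almost surely has no zero entry. Finally, $\mathbb E\min\{N,n\}\ge(n/m)\,\mathbb EN=n/2$. ∎

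## 6 Linear programs

Consider the problem

$$\text{minimize}\quad c^Tx\qquad\text{subject to}\quad Ax\ge b, \tag{6.1}$$

where $c\ne0$ is fixed, $(A,b)$ is Gaussian, and $2\le n\le m$. After a rotation and a scaling we may take $c=e_n$. Write $A=[A',a]$, where $a$ is the last column.

**Step 1:** Apply the algorithm of Section 3 to $Ax\ge b$. If this system is inconsistent, stop: (6.1) is infeasible.

**Step 2:** Apply it to $A'x'\ge a$. If this system is consistent, stop: (6.1) is unbounded along $(x',-1)$. Otherwise let $y$ be the correction vector. Since $A'^Ty=0$ and $a^Ty=\|y\|^2$, the point $x=(x',-1)/\|y\|^2$ solves

$$A^T(\theta b-Ax)_+=c \tag{6.2}$$

for $\theta=0$.

**Step 3:** Follow the solution of (6.2) from $\theta=0$ to $\theta=\infty$, by ratio tests and row pivots. This is the quadratic penalty path; see [18].

**Corollary 3** *With probability one this procedure solves (6.1), or shows that it is infeasible or unbounded. Its expected number of pivots satisfies the bound (1.3).*

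*Proof* Theorem 2 covers the first two steps. Equation (6.2) says that $x$ minimizes $\frac12\|(\theta b-Ax)_+\|^2+c^Tx$. Step 2 supplies a dual feasible point, so this piecewise quadratic function is bounded below and attains its minimum.

Almost surely $c$ is not in the span of fewer than $n$ rows. So at least $n$ rows are violated, and the minimizer is unique. The argument of Lemma 1 shows that rows become critical one at a time. On a piece with active set $S$,

$$y_S(\theta)=\theta w+A_S(A_S^TA_S)^{-1}c, \tag{6.3}$$

where $w$ is the projection of $b_S$ onto Null$(A_S^T)$.

On the last piece $w\ge0$. If $w\neq0$, it would certify that $Ax\ge b$ is inconsistent, so $w=0$. Then $\lim x(\theta)/\theta$ is feasible and complementary to the dual feasible vector $y$. Hence it is optimal.

To count pivots, apply (4.1) with $d=\theta b$ and $R=c^Tx$. For $|S|<n$, $Q_S$ almost surely has no minimizer. For $|S|\ge n$, its residual is (6.3). Each entry of (6.3) is affine in $\theta$, and by rotation invariance it is almost surely nonzero at $\theta=0$. Thus $Z_{\rm row}(S)\le|S|$, and Step 3 takes at most $m$ expected pivots. ∎

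## 7 Arbitrary data with random directions

Now let $A$ be any matrix of rank $n$, and let $b$ be any vector. The system to be solved is

$$\sigma_ia_i^Tx\ge\sigma_ib_i,\qquad i=1,\dots,m, \tag{7.1}$$

where the $\sigma_i$ are independent fair signs.

Let $\gamma_S$ be the smallest positive eigenvalue of the principal submatrix $P_{SS}$ of $P$, with $\gamma_S=1$ if there is none. This number already governs the method of [8]: while the set of violated rows stays equal to $S$, the fixed matrix iteration contracts at the rate $1-\gamma_S$. Define

$$\Lambda=2^{-m}\sum_S\log(1/\gamma_S).$$

We follow the unique minimizer of $F_\sigma$ with $R(x)=\frac\lambda2\|Ax\|^2$. Choose a small $\varepsilon>0$, and draw a Gaussian vector $g\in\mathbb R^m$ independently of $\sigma$.

**Step 1:** With $d=g$, decrease $\lambda$ from $\infty$ to $\varepsilon$. The initial active set is $\{i\mid\sigma_ig_i>0\}$.

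**Step 2:** With $\lambda=\varepsilon$ and $d=(1-\theta)g+\theta b$, increase $\theta$ over $[0,1)$.

**Step 3:** Let $S$ be the last active set. Return the least squares solution of $A_Sx=b_S$ that has the smallest $\|Ax\|$.

The path can be run on the signed data alone, because $(\sigma_ig_i)_i$ is Gaussian and independent of $\sigma$. A row enters or leaves the active set only when its residual vanishes. In Step 1 the residuals on each piece are rational functions of $\lambda$.

**Theorem 4** *There is an $\varepsilon_0(A,b)>0$ such that, for $\varepsilon<\varepsilon_0$, Step 3 almost surely solves the least deviation problem for (7.1). For every $\varepsilon>0$, the expected number of active set changes is at most*

$$m\,\min\Big\{n+\frac12,\ 2+\frac\Lambda\pi\Big\}.$$

*Proof* For each $S$, the residuals of the minimizer of $Q_S$ with $d=b$ are rational functions of $\lambda$. Choose $\varepsilon_0$ so that each of these finitely many functions has constant sign, possibly zero, on $(0,\varepsilon_0)$. By continuity, the last active set is valid for $d=b$ and $\lambda=\varepsilon$. It therefore stays valid for all smaller $\lambda$. Letting $\lambda\to0$ gives the point of Step 3, together with the optimality condition (1.2) for the signed data.

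We count changes by (4.1). The minimizer of $Q_S$ has the residual

$$r_S=Hd_S,\qquad H=\lambda(\lambda I+P_{SS})^{-1}. \tag{7.2}$$

In Step 2, each entry of (7.2) has the form $(1-\theta)\alpha+\theta\beta$. Here $\beta$ is fixed, and $\alpha$ is a nondegenerate centered normal variable. A root in $[0,1)$ occurs with probability at most $1/2$. So this step contributes at most $m/2$. This is the argument of Adler and Haimovich [1, 11].

In Step 1, fix $i\in S$ and put $w(\lambda)=(\lambda I+P_{SS})^{-1}e_i$. Then $r_i=\lambda\,w^Tg_S$. Since $P_{SS}$ has rank at most $n$, this function has at most $n$ positive roots. That gives the first term in the minimum.

For the second term, the expected number of roots is $1/\pi$ times the length of the curve $w/\|w\|$; see [10]. We have $dw/d\log\lambda=-Hw$, and the spectrum of $H$ lies in $[\lambda/(\lambda+1),1]$. So the angular speed is at most $1/(2\lambda+2)$. Writing $\gamma=\gamma_S$, the length over $\lambda\ge\gamma$ is at most $\frac12\log(1+1/\gamma)$.

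For $\lambda<\gamma$, the matrix $H$ is the projector onto Null$(P_{SS})$ plus a positive semidefinite matrix of norm at most $\lambda/\gamma$. Let $\varphi$ be the angle between $w$ and this null space, with $\varphi=\pi/2$ if the null space is trivial. The angular speed is at most $\sin\varphi\cos\varphi+\lambda/\gamma$. Also,

$$\frac{d\varphi}{d\log\lambda}\ge\Big(1-\frac\lambda\gamma\Big)\sin\varphi\cos\varphi\ge\sin\varphi\cos\varphi-\frac\lambda{2\gamma}.$$

Hence the length over $\lambda<\gamma$ is at most $\pi/2+3/2$.

The whole length is therefore at most $\frac12\log(1/\gamma_S)+3.5$. By (4.1), Step 1 contributes at most $m(\Lambda+3.5)/\pi$. Adding $m/2$ completes the proof. ∎

**Corollary 5** *Suppose that, before the signs are drawn, the entries of $A$ are independent, lie in $[-1,1]$, and have densities at most $1/\delta$, where $0<\delta\le1$. Then, for any $b$, the expected number of changes is $O(m\log(2m/\delta))$.*

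*Proof* We have $\|A\|^2\le mn$, and $P_{SS}-A_SA_S^T/\|A\|^2$ is positive semidefinite. Since $P_{SS}$ and $A_S$ have the same rank, $\gamma_S\ge\nu(A_S)^2/(mn)$. Now (5.1) gives $\mathbb E\Lambda\le C\log(2m/\delta)$. ∎

The test problems of [8] have independent entries uniform on $[-1,1]$. Their distribution is unchanged by random signs, so the bound for them is $O(m\log m)$. The corollary also covers small perturbations of an arbitrary bounded matrix, followed by random signs. The size of the perturbation enters only through its logarithm.

## 8 Concluding remarks

With random directions, the least deviation problem can be analyzed as a least squares problem on half of the rows. For Gaussian data this gives a pivoting method with a linear expected number of steps at every fixed ratio $n/m\ne1/2$, and with at most an extra logarithm at the threshold. Off the threshold, the order is sharp for this method when $n$ is proportional to $m$.

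The results have three limitations.

1. The bound for ratio-test pivots is proved only for Gaussian data. Theorem 4 counts active set changes, and does not bound the cost of locating them.
2. The quadratic bounds of [2, 3, 24] involve no condition number, and they remain better when $m$ greatly exceeds $n^2$. We do not know whether a nearly linear bound holds in the sign-invariant model without $\Lambda$. Nor do we know whether the logarithm at $m=2n$ is necessary.
3. The constants are not optimized and no experiments are reported. We do not claim a better running time than interior point methods based on fast matrix multiplication [6].

## References

1. Adler, I.: The expected number of pivots needed to solve parametric linear programs and the efficiency of the self-dual simplex method. Manuscript, University of California, Berkeley (1983)
2. Adler, I., Karp, R.M., Shamir, R.: A simplex variant solving an $m\times d$ linear program in $O(\min(m^2,d^2))$ expected number of pivot steps. J. Complexity **3**, 372–387 (1987)
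3. Adler, I., Megiddo, N.: A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension. J. ACM **32**, 871–895 (1985)
4. Borgwardt, K.H.: The Simplex Method: A Probabilistic Analysis. Springer, Berlin (1987)
5. Bramley, R., Winnicka, B.: Solving linear inequalities in a least squares sense. SIAM J. Sci. Comput. **17**, 275–286 (1996)
6. Cohen, M.B., Lee, Y.T., Song, Z.: Solving linear programs in the current matrix multiplication time. arXiv:1810.07896 (2018)
7. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. I, pp. 317–366. North-Holland (2001)
8. Dax, A.: A hybrid algorithm for solving linear inequalities in a least squares sense. Numer. Algor. **50**, 97–114 (2009)
9. Disser, Y., Mosis, N.: Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680 (2026)
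10. Edelman, A., Kostlan, E.: How many zeros of a random polynomial are real? Bull. Amer. Math. Soc. **32**, 1–37 (1995)
11. Haimovich, M.: The simplex algorithm is very good! On the expected number of pivot steps and related properties of random linear programs. Manuscript, Columbia University (1983)
12. Halko, N., Martinsson, P.G., Tropp, J.A.: Finding structure with randomness. SIAM Rev. **53**, 217–288 (2011)
13. Han, S.P.: Least-squares solution of linear inequalities. Technical Report 2141, Mathematics Research Center, University of Wisconsin–Madison (1980)
14. Lei, Y.: The inexact fixed matrix iteration for solving large linear inequalities in a least squares sense. Numer. Algor. **69**, 227–251 (2015)
15. Li, Y., Singer, Y.: The well-tempered lasso. In: Proc. 35th International Conference on Machine Learning (2018)
16. Mairal, J., Yu, B.: Complexity analysis of the lasso regularization path. In: Proc. 29th International Conference on Machine Learning (2012)
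17. Osborne, M.R., Presnell, B., Turlach, B.A.: A new approach to variable selection in least squares problems. IMA J. Numer. Anal. **20**, 389–403 (2000)
18. Pinar, M.C.: Piecewise-linear pathways to the optimal solution set in linear programming. J. Optim. Theory Appl. **93**, 619–634 (1997)
19. Pinar, M.C.: Newton's method for linear inequality systems. Eur. J. Oper. Res. **107**, 710–719 (1998)
20. Rosset, S., Zhu, J.: Piecewise linear regularized solution paths. Ann. Statist. **35**, 1012–1030 (2007)
21. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**, 385–463 (2004)
22. Stickney, A., Watson, L.: Digraph models of Bard-type algorithms for the linear complementarity problem. Math. Oper. Res. **3**, 322–333 (1978)
23. Tibshirani, R.J., Taylor, J.: Degrees of freedom in lasso problems. Ann. Statist. **40**, 1198–1232 (2012)
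24. Todd, M.J.: Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems. Math. Program. **35**, 173–192 (1986)
25. Wendel, J.G.: A problem in geometric probability. Math. Scand. **11**, 109–111 (1962)
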